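# Approximate Projections onto Nested Convex Sets and Finite Length of Extragradient and Descent Methods in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a decreasing sequence of closed convex sets with a common point in a $d$-dimensional normed space. Move from each set into the next by a step at most $M$ times as long as the shortest possible one. We prove that the total length of the steps is at most a constant, depending only on $d$ and $M$, times the distance from the starting point to the intersection. The iterates need not be Fejér monotone or self-contracted. We deduce finite length and convergence for a parallel extragradient method with approximate projections, applied to solvable pseudomonotone $\Delta$-Lipschitz-type split equilibrium problems whose first space is finite dimensional. We also deduce that, for a lower semicontinuous convex function on $\mathbb R^d$ with a minimizer, the descent theorem of Attouch, Bolte and Svaiter holds without the Kurdyka–Łojasiewicz property and without any boundedness assumption. This covers cyclic block coordinate, variable metric and non-Euclidean proximal gradient methods. Examples show that neither the uniform bound $M$ nor finite dimensionality can be dropped.

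2020 *Mathematics Subject Classification.* 65K10, 90C25, 47J25, 52A20.

*Key words and phrases.* Approximate projection, Bregman projection, descent method, finite length, multiple-sets split equilibrium problem, self-contracted sequence.

## 1. Introduction

Let $A\colon E_1\to E_2$ be a bounded linear operator between real Banach spaces. Let $f_i$ $(1\le i\le r)$ and $g_j$ $(1\le j\le s)$ be bifunctions on closed convex sets $C_i\subseteq E_1$ and $Q_j\subseteq E_2$, and write $C=\bigcap_iC_i$ and $Q=\bigcap_jQ_j$. The multiple-sets split equilibrium problem [13] asks for $x^*\in C$ with $Ax^*\in Q$ such that, for all $i$ and $j$,

$$f_i(x^*,y)\ge0\quad\forall\,y\in C_i,\qquad g_j(Ax^*,w)\ge0\quad\forall\,w\in Q_j.$$

Its solution set will be written $\mathtt{ME}$.

Moradlou, Jouymandi and Akhavan Ghassabzade [15] use extragradient steps to construct closed convex sets $D_0\supseteq D_1\supseteq\cdots\supseteq\mathtt{ME}$. Hybrid methods usually project a fixed anchor onto such sets. Their method instead takes the Bregman projection of the *current* iterate, $x_{n+1}=\Pi_{D_n}x_n$. Their convergence proof rests on an estimate, [15, (3.21)], which implies

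$$\sum_{n=0}^\infty\|x_{n+1}-x_n\|<\infty.\tag{1.1}$$

However, the inequality from which that estimate is derived only controls $\sum_n\|x_{n+1}-x_n\|^p$, where $p\ge2$. This leads to a geometric question: when do successive non-Euclidean projections onto nested convex sets have finite length?

For Euclidean projections in $\mathbb R^d$ the answer is known. They produce self-contracted sequences, meaning that $|x_m-x_{n+1}|\le|x_m-x_n|$ for $m>n$. Bounded self-contracted sequences have finite length, by the mean width argument of Manselli and Pucci [14] and Daniilidis, David, Durand-Cartagena and Lemenant [9]; see [4] for applications to algorithms. The result extends to Riemannian manifolds [11] and, by a theorem of Stepanov and Teplitskaya [17], to all finite dimensional norms. Small perturbations of self-contractedness are treated in [10], which also shows that a cone condition alone does not give finite length in $\mathbb R^3$. These results do not settle our question, because projections that are only approximately nearest need not give self-contracted sequences.

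The other main route to (1.1) is the theorem of Attouch, Bolte and Svaiter [1]. It applies to sequences with sufficient decrease and a relative error bound, but it requires the Kurdyka–Łojasiewicz (KL) property. That property can fail for smooth convex functions in the plane [5]. Moreover, Bolte and Pauwels [6] showed that exact cyclic minimization and gradient descent with exact line search can fail to converge on smooth convex functions.

For cyclic block gradient methods, convergence of the iterates has been proved under the KL property [7] or an error bound [18], while the general convex theory concerns function values and assumes bounded level sets [3]. For variable metric methods, the quasi-Fejér approach imposes a summability condition on the changes of the metric [8].

Our main result, Theorem 3.7, needs only one hypothesis. Let $K_n$ be nested closed convex sets with a common point in a $d$-dimensional normed space, and suppose that

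$$x_n\in K_n,\qquad\|x_{n+1}-x_n\|\le M\operatorname{dist}(x_n,K_{n+1}),$$

where $M\ge1$ is arbitrary. Then

$$\sum_{n=0}^\infty\|x_{n+1}-x_n\|\le\Theta(d,M)\operatorname{dist}\Big(x_0,\bigcap_nK_n\Big).$$

In the language of nested convex body chasing [2], every approximately greedy strategy is competitive. We give three consequences.

- Theorem 3.8 proves (1.1) and convergence for the method of [15] with approximate projections, when $\dim E_1<\infty$, $\mathtt{ME}\ne\emptyset$ and conditions (A1)–(A5) below hold.
- Theorem 3.9 shows that convexity can replace the KL property in the theorem of [1] on $\mathbb R^d$. Boundedness of the iterates is automatic when a minimizer exists.
- Theorem 3.10 proves finite length for steepest descent curves of a real valued convex function with a minimizer, in every finite dimensional norm.

To our knowledge these results are new. Our proof uses integration over directions, as in [9, 14], and an induction on dimension, a device also used in [17]. The new point is to induct on the approximate dimension of the set of *normals*, and to bound length by the depth of the cuts rather than by the diameter.

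## 2. Preliminaries

The Euclidean norm of $\mathbb R^d$ is written $|\cdot|$. By John's theorem, a $d$-dimensional normed space can be identified with $\mathbb R^d$ so that

$$|x|\le\|x\|\le\sqrt d\,|x|.\tag{2.1}$$

Let $E$ be a $p$-uniformly convex and uniformly smooth Banach space, where $p\ge2$ and $1/p+1/q=1$. The duality mapping $J_p$, the derivative of $\|\cdot\|^p/p$, is a continuous bijection from $E$ onto $E^*$. The associated Bregman distance is

$$\Delta_p(x,y)=\frac1q\|x\|^p-\langle y,J_px\rangle+\frac1p\|y\|^p.$$

It is jointly continuous. It is also a convex function of $J_px$, because $\|x\|^p=\|J_px\|^q$. Direct calculation gives

$$\langle z-y,J_px-J_py\rangle=\Delta_p(x,y)+\Delta_p(y,z)-\Delta_p(x,z).\tag{2.2}$$

**Lemma 2.1.** [16] *There is $\tau>0$ such that $\tau\|x-y\|^p\le\Delta_p(x,y)$ for all $x,y\in E$. If $K\subseteq E$ is nonempty, closed and convex, then $\Delta_p(x,\cdot)$ has a unique minimizer $\Pi_Kx$ on $K$. Moreover:*

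(i) *a point $z\in K$ equals $\Pi_Kx$ if and only if $\langle y-z,J_pz-J_px\rangle\ge0$ for all $y\in K$;*

(ii) *$\Delta_p(\Pi_Kx,y)\le\Delta_p(x,y)$ for all $y\in K$.*

A proper lower semicontinuous function $F\colon\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is *quasiconvex* if its sublevel sets are convex. It is *$\rho$-weakly convex*, where $\rho\ge0$, if $F+\frac\rho2|\cdot|^2$ is convex. In the latter case put $\partial F(x)=\partial(F+\frac\rho2|\cdot|^2)(x)-\rho x$. This operator has closed graph, and

$$F(z)\ge F(x)+\langle w,z-x\rangle-\frac\rho2|z-x|^2,\qquad\forall\,w\in\partial F(x),\ z\in\mathbb R^d.\tag{2.3}$$

Convex functions have both properties, with $\rho=0$.

## 3. Approximate projection methods

We first describe the general scheme.

**Algorithm 3.1** (Approximate Projection Method)**.**

**Step 0:** *Choose $M\ge1$ and a summable sequence $e_n\ge0$.*

**Step 1:** *Take a closed convex set $K_0$ in a normed space and a point $x_0\in K_0$.*

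**Step 2:** *For $n=0,1,\dots$, take a nonempty closed convex set $K_{n+1}\subseteq K_n$ and any $x_{n+1}\in K_{n+1}$ with*

$$\|x_{n+1}-x_n\|\le M\operatorname{dist}(x_n,K_{n+1})+e_n.\tag{3.1}$$

**Example 3.2.** Condition (3.1) holds with $e_n=0$ if $x_{n+1}$ is a nearest point of $K_{n+1}$ to $x_n$ for any norm $\|\cdot\|_n$ with $\|\cdot\|\le\|\cdot\|_n\le M\|\cdot\|$. These norms may change arbitrarily from step to step.

It also holds for $x_{n+1}=\Pi_{K_{n+1}}x_n$, provided that

$$\|x-y\|\,\|J_px-J_py\|\le M\langle x-y,J_px-J_py\rangle,\qquad\forall\,x,y.\tag{3.2}$$

This is the case, for instance, when $J_p$ is Lipschitz and strongly monotone. To check (3.1), let $x_{n+1}\ne x_n$ and put $\xi=J_px_{n+1}-J_px_n\neq0$. For $z\in K_{n+1}$, Lemma 2.1(i) gives

$$\|z-x_n\|\|\xi\|\ge\langle z-x_n,\xi\rangle\ge\langle x_{n+1}-x_n,\xi\rangle\ge M^{-1}\|x_{n+1}-x_n\|\|\xi\|.$$

For the split problem, let $E_1$ and $E_2$ be $p$-uniformly convex and uniformly smooth. Following [15], we require every bifunction $f\in\{f_1,\dots,f_r,g_1,\dots,g_s\}$ to satisfy the following conditions on its own set, with a common constant $c>0$.

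(A1) $f(x,x)=0$.

(A2) $f(x,y)\ge0$ implies $f(y,x)\le0$.

(A3) $f$ is jointly continuous.

(A4) $f(x,\cdot)$ is convex.

(A5) $f(x,y)+f(y,z)\ge f(x,z)-c\Delta_p(x,y)-c\Delta_p(y,z)$.

Let $P_{\lambda f}(x,y)$ denote the unique minimizer of $\lambda f(y,\cdot)+\Delta_p(x,\cdot)$ on that set.

**Algorithm 3.3** (Parallel Extragradient Method with Approximate Projections)**.**

**Step 0:** *Choose $M$ and $e_n$ as above. Choose $\lambda_n^i,\gamma_n^j\in[\lambda_-,\lambda_+]\subset(0,\min\{1,1/c\})$, and let $\lambda_n,\gamma_n$ be their means over $i$ and $j$. Choose weights $\alpha_n^i,\beta_n^j\ge\alpha>0$ with $\sum_i\alpha_n^i=\sum_j\beta_n^j=1$.*

**Step 1:** *Take $x_0\in C$, put $D_0=C\cap A^{-1}(Q)$, and perform Steps 2–6 for $n=0,1,\dots$.*

**Step 2:** *$y_n^i=P_{\lambda_n^if_i}(x_n,x_n)$ and $z_n^i=P_{\lambda_n^if_i}(x_n,y_n^i)$.*

**Step 3:** *$z_n=J_p^{-1}\big(\lambda_nJ_px_n+(1-\lambda_n)\sum_i\alpha_n^iJ_pz_n^i\big)$ and $t_n=\Pi_QAz_n$.*

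**Step 4:** *$v_n^j=P_{\gamma_n^jg_j}(t_n,t_n)$ and $u_n^j=P_{\gamma_n^jg_j}(t_n,v_n^j)$.*

**Step 5:** *$u_n=J_p^{-1}\big(\gamma_nJ_pt_n+(1-\gamma_n)\sum_j\beta_n^jJ_pu_n^j\big)$.*

**Step 6:** *If $n\ge1$, put*

$$D_n=\{x\in D_{n-1}:\Delta_p(z_n,x)\le\Delta_p(x_n,x),\ \Delta_p(u_n,Ax)\le\Delta_p(t_n,Ax)\}.$$

*Choose any $x_{n+1}\in D_n$ with $\|x_{n+1}-x_n\|\le M\operatorname{dist}(x_n,D_n)+e_n$.*

Steps 2–5 and the sets $D_n$ come from [15, Algorithm 3.3]. The choice $x_{n+1}=\Pi_{D_n}x_n$ made there is admissible whenever $E_1$ satisfies (3.2).

**Algorithm 3.4** (Descent Method)**.**

**Step 0:** *Let $F$ be a proper, lower semicontinuous, $\rho$-weakly convex function on $\mathbb R^d$. Choose $c_1,c_2>0$ and $x_0\in\operatorname{dom}F$.*

**Step 1:** *For $n=0,1,\dots$, choose $x_{n+1}$ and $\sigma_n\ge|x_{n+1}-x_n|$ such that*

(H1) $F(x_{n+1})+c_1\sigma_n^2\le F(x_n)$;

(H2) *there is $w_{n+1}\in\partial F(x_{n+1})$ with $|w_{n+1}|\le c_2\sigma_n$.*

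For $\sigma_n=|x_{n+1}-x_n|$, these are the sufficient decrease and relative error conditions of [1].

We now prepare the key lemma. Let $M\ge1$, let $K_0\supseteq K_1\supseteq\cdots$ be closed convex subsets of Euclidean $\mathbb R^d$, and let $x_n\in K_n$ be arbitrary. Put $\ell_n=|x_{n+1}-x_n|$. Call the index $n$ *regular* if

$$0<\ell_n\le M\operatorname{dist}(x_n,K_{n+1}).$$

For regular $n$, let $h_n=\operatorname{dist}(x_n,K_{n+1})$, and let $\nu_n$ be the unit vector pointing from $x_n$ to its Euclidean projection onto $K_{n+1}$. For all other $n$, put $h_n=0$ and $\nu_n=0$. In both cases,

$$\langle\nu_n,z-x_n\rangle\ge h_n,\qquad\forall\,z\in K_{n+1}.\tag{3.3}$$

For a finite interval $I$ of indices, define

$$L(I)=\sum_{n\in I}\ell_n,\qquad B(I)=\sum_{\substack{n\in I\\ n\text{ not regular}}}\ell_n,\qquad\delta(I)=\max_{\substack{a,n\in I\\ a\le n}}\big(h_n+\langle\nu_n,x_n-x_a\rangle\big).$$

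All three are taken to be zero for $I=\emptyset$. The *depth* $\delta(I)$ is the largest amount by which a point violates one of the subsequent cuts (3.3). It is nonnegative and increases with $I$.

**Lemma 3.5.** *Put $\Lambda_0=2M$ and $\Lambda_k=(256k\Lambda_{k-1}^2)^{k+1}$ for $k\ge1$. Then every finite interval $I$ satisfies*

$$L(I)\le\Lambda_d\big(\delta(I)+B(I)\big).$$

*Proof.* For $0\le k\le d$, call $I$ *$k$-flat* if there is a $k$-dimensional linear subspace $W$ with $\operatorname{dist}(\nu_n,W)\le1/\Lambda_k$ for all $n\in I$. Every interval is $d$-flat. It therefore suffices to prove, by induction on $k$, that

$$L(I)\le\Lambda_k\big(\delta(I)+B(I)\big)\quad\text{for every $k$-flat interval }I.\tag{3.4}$$

A $0$-flat interval contains no regular index, so $L(I)=B(I)$ and (3.4) holds.

Let $k\ge1$ and assume (3.4) for $k-1$. Write $\Lambda=\Lambda_{k-1}\ge2M$ and $\eta=1/\Lambda_k\le1/(2\Lambda)$. Let $I$ be $k$-flat with subspace $W$, and let $P$ be the orthogonal projection onto $W$.

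*Decomposition into blocks.* Starting from the left end of $I$, repeatedly remove the shortest initial interval that is not $(k-1)$-flat. Call the removed intervals *blocks*. What remains at the end is a possibly empty $(k-1)$-flat interval.

Let $J$ be a block. Deleting its last index leaves a $(k-1)$-flat interval. The last index is regular, since a zero normal cannot destroy flatness, so its step has length at most $M\delta(J)$. The induction hypothesis gives

$$L(J)\le2\Lambda\big(\delta(J)+B(J)\big).$$

Call $J$ *deep* if $B(J)\le\delta(J)$. Then

$$L(J)\le4\Lambda\delta(J)\quad\text{for deep }J,\tag{3.5}$$

while $L(J)\le4\Lambda B(J)$ for the other blocks. Applying the induction hypothesis also to the remainder, we obtain

$$L(I)\le4\Lambda\sum_{J\text{ deep}}\delta(J)+4\Lambda B(I)+\Lambda\delta(I).\tag{3.6}$$

*Directions attached to a deep block.* Fix a deep block $J$, and choose $a=a(J)\le n$ in $J$ attaining $\delta(J)$. Next choose $n_1,\dots,n_k\in J$ successively so that

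$$\operatorname{dist}\big(P\nu_{n_i},\operatorname{span}\{P\nu_{n_1},\dots,P\nu_{n_{i-1}}\}\big)\ge\frac1{2\Lambda}.\tag{3.7}$$

This is possible because the span has dimension at most $k-1$ and $J$ is not $(k-1)$-flat. Thus some normal of $J$ is at distance greater than $1/\Lambda$ from the span, and $P$ moves that normal by at most $\eta\le1/(2\Lambda)$.

Consider the vectors

$$w=\nu_n+\sum_{i=1}^k\theta_i\nu_{n_i},\qquad0\le\theta_i\le\frac1{8k\Lambda}.\tag{3.8}$$

Their coefficients sum to at most $2$, so $|Pw|\le2$ and $|w-Pw|\le2\eta$. By (3.7), the vectors $Pw$ fill a parallelepiped $U_J\subseteq W$ with

$$\operatorname{vol}_k(U_J)\ge(16k\Lambda^2)^{-k}.\tag{3.9}$$

We need two estimates for the vectors (3.8). First let $m>\max J$. Then $x_m\in K_{j+1}$ for all $j\in J$. By (3.3),

$$\langle\nu_n,x_m-x_a\rangle\ge\delta(J),\qquad\langle\nu_{n_i},x_m-x_a\rangle\ge\langle\nu_{n_i},x_{n_i}-x_a\rangle\ge-L(J).$$

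Together with (3.5), this gives

$$\langle w,x_m-x_a\rangle\ge\delta(J)-\frac{L(J)}{8\Lambda}\ge\frac{\delta(J)}2\qquad(m>\max J).\tag{3.10}$$

Now let $m\in I$ with $m<\min J$. For every $j\in J$, the definition of $\delta(I)$ and (3.5) give

$$\langle\nu_j,x_a-x_m\rangle\le L(J)+\langle\nu_j,x_j-x_m\rangle\le4\Lambda\delta(I)+\delta(I)\le5\Lambda\delta(I).$$

Consequently,

$$\langle w,x_a-x_m\rangle\le10\Lambda\delta(I)\qquad(m\in I,\ m<\min J).\tag{3.11}$$

*Summation in one direction.* Fix $u\in W$. List from left to right the deep blocks $J_1,\dots,J_N$ for which $u\in U_{J_j}$, and put $a_j=a(J_j)$. For each $j$, the vector $u$ is within $2\eta$ of a vector (3.8) belonging to $J_j$.

Suppose that $N\ge2$. Apply (3.10) to $J_1,\dots,J_{N-1}$ and (3.11) to $J_N$. Since $\sum_{j<N}|x_{a_{j+1}}-x_{a_j}|\le L(I)$, we get

$$\begin{aligned}\frac12\sum_{j<N}\delta(J_j)-2\eta L(I)&\le\sum_{j<N}\langle u,x_{a_{j+1}}-x_{a_j}\rangle\\&=\langle u,x_{a_N}-x_{a_1}\rangle\le10\Lambda\delta(I)+2\eta L(I).\end{aligned}$$

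Also $\delta(J_N)\le\delta(I)$. Therefore

$$\sum_{J\text{ deep}}\delta(J)\mathbf 1_{U_J}(u)\le21\Lambda\delta(I)+8\eta L(I).\tag{3.12}$$

This inequality is obvious when $N\le1$.

*Integration.* Integrate (3.12) over the ball of radius $2$ in $W$. This ball contains every $U_J$ and has volume at most $4^k$. With $\Gamma=(64k\Lambda^2)^k$, inequality (3.9) yields

$$\sum_{J\text{ deep}}\delta(J)\le\Gamma\big(21\Lambda\delta(I)+8\eta L(I)\big).$$

Substituting in (3.6), we find

$$L(I)\le85\Lambda^2\Gamma\big(\delta(I)+B(I)\big)+32\Lambda\Gamma\eta\,L(I).$$

Since $1/\eta=\Lambda_k\ge256\Lambda^2\Gamma$, the last term is at most $L(I)/2$. Hence $L(I)\le170\Lambda^2\Gamma(\delta(I)+B(I))$, which proves (3.4). □

The next lemma contains the usual extragradient estimates; compare [15, Lemmas 3.6 and 3.7].

**Lemma 3.6.** *In Algorithm 3.3, let $x^*\in\mathtt{ME}$ and put $\kappa=\alpha(1-\lambda_+)(1-c\lambda_+)>0$. Then, for all $i$ and $j$,*

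$$\Delta_p(z_n,x^*)\le\Delta_p(x_n,x^*)-\kappa\Delta_p(x_n,y_n^i),$$

$$\Delta_p(u_n,Ax^*)\le\Delta_p(t_n,Ax^*)-\kappa\Delta_p(t_n,v_n^j).$$

*The sets $D_n$ are closed and convex and contain $\mathtt{ME}$.*

*Proof.* Write $x,y,z,\lambda,f$ for $x_n,y_n^i,z_n^i,\lambda_n^i,f_i$. The optimality conditions in Step 2 say that, for all $v\in C_i$,

$$\lambda\big(f(x,v)-f(x,y)\big)\ge\langle v-y,J_px-J_py\rangle,\tag{3.13}$$

$$\lambda\big(f(y,v)-f(y,z)\big)\ge\langle v-z,J_px-J_pz\rangle.$$

Take $v=z$ in the first inequality and $v=x^*$ in the second, and add them. By (A2), $f(y,x^*)\le0$. Hence (A5) and (2.2) give

$$\Delta_p(z,x^*)\le\Delta_p(x,x^*)-(1-c\lambda)\big(\Delta_p(x,y)+\Delta_p(y,z)\big).$$

Averaging as in Step 3 proves the first estimate, because $\Delta_p(x,x^*)$ is convex in $J_px$. The same argument in $E_2$ proves the second.

These estimates show that $x^*\in D_n$ for all $n$. Finally, each inequality added in Step 6 is a continuous affine inequality in $x$. □

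We can now prove the main theorem.

**Theorem 3.7.** *For every $d\ge1$ and $M\ge1$ there is a finite constant $\Theta(d,M)$ with the following property. Let $\{x_n\}$ be generated by Algorithm 3.1 in a $d$-dimensional normed space, and put $K=\bigcap_nK_n$. If $K\ne\emptyset$, then*

$$\sum_{n=0}^\infty\|x_{n+1}-x_n\|\le\Theta(d,M)\Big(\operatorname{dist}(x_0,K)+\sum_{n=0}^\infty e_n\Big),\tag{3.14}$$

*and $\{x_n\}$ converges to a point of $K$. If $K=\emptyset$, then $\|x_n\|\to\infty$.*

*Proof.* Every cluster point of $\{x_n\}$ lies in $K$, so only (3.14) needs proof. By (2.1), after replacing $M$ by $M\sqrt d$, we may assume that the norm is Euclidean. Translate so that $0$ is the point of $K$ nearest to $x_0$.

We use the notation of Lemma 3.5 with $2M$ in place of $M$, and write $\Lambda$ for the resulting constant $\Lambda_d$. By (3.1), every index that is not regular satisfies $\ell_n\le2e_n$. Fix $R>|x_0|+2\sum_ne_n$. Then every finite interval satisfies

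$$L(I)\le\Lambda\big(\delta(I)+R\big).\tag{3.15}$$

Taking $z=0$ in (3.3), we also have

$$h_n+\langle\nu_n,x_n-x_a\rangle\le-\langle\nu_n,x_a\rangle.\tag{3.16}$$

In particular, $\delta(I)\le\sup_n|x_n|$. It remains to bound this supremum.

Put $R_j=4\Lambda R(8\Lambda^2)^j$ and $N=\lfloor(1+8\Lambda)^d\rfloor$. Suppose that $\sup_n|x_n|>R_N$. For $0\le j\le N$, let $m_j$ be the first index with $|x_{m_j}|>R_j$, and let $I_j=\{0,\dots,m_j-1\}$. Since $L(I_j)\ge R_j-R$ and $R\le R_j/(4\Lambda)$, inequality (3.15) gives $\delta(I_j)\ge R_j/(2\Lambda)$.

Choose $a_j\le n_j<m_j$ attaining $\delta(I_j)$. By (3.16),

$$\langle\nu_{n_j},x_{a_j}\rangle\le-\frac{R_j}{2\Lambda},\qquad\frac{R_j}{2\Lambda}\le|x_{a_j}|\le R_j.$$

So the unit vector $\omega_j=x_{a_j}/|x_{a_j}|$ satisfies $\langle\nu_{n_j},\omega_j\rangle\le-1/(2\Lambda)$.

If $i>j$, then $|x_{a_i}|\ge4\Lambda R_j$, and hence $a_i\ge m_j>n_j$. By (3.3),

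$$\langle\nu_{n_j},x_{a_i}\rangle\ge\langle\nu_{n_j},x_{n_j}\rangle\ge-R_j.$$

Thus $\langle\nu_{n_j},\omega_i\rangle\ge-1/(4\Lambda)$, and so $|\omega_i-\omega_j|\ge1/(4\Lambda)$.

The open balls of radius $1/(8\Lambda)$ about $\omega_0,\dots,\omega_N$ are therefore disjoint, and they lie in the ball of radius $1+1/(8\Lambda)$ about $0$. Comparing volumes gives $N+1\le(1+8\Lambda)^d$, a contradiction.

It follows that $\sup_n|x_n|\le R_N$. By (3.15), $\sum_n\ell_n\le\Lambda(R_N+R)$. The ratio $R_N/R$ depends only on $d$ and $M$, so letting $R$ decrease to $|x_0|+2\sum_ne_n$ proves (3.14). □

The theorem also applies to finite sequences, by repeating the last set and the last point.

**Theorem 3.8.** *Let $E_1,E_2$ be $p$-uniformly convex and uniformly smooth, with $\dim E_1=d<\infty$. Assume (A1)–(A5) and $\mathtt{ME}\ne\emptyset$. Then the iterates of Algorithm 3.3 converge to a point of $\mathtt{ME}$, and*

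$$\sum_{n=0}^\infty\|x_{n+1}-x_n\|\le\Theta(d,M)\Big(\operatorname{dist}(x_0,\mathtt{ME})+\sum_{n=0}^\infty e_n\Big).$$

*Proof.* By Lemma 3.6, Theorem 3.7 applies with $K_0=C$ and $K_{n+1}=D_n$. It gives the length estimate and a limit $\bar x\in C\cap A^{-1}(Q)$.

Since $x_{n+1}\in D_n$, we have $\Delta_p(z_n,x_{n+1})\le\Delta_p(x_n,x_{n+1})\to0$. Hence $z_n\to\bar x$ by Lemma 2.1. Next, Lemma 2.1(ii) gives $\Delta_p(t_n,A\bar x)\le\Delta_p(Az_n,A\bar x)\to0$, so $t_n\to A\bar x$. Finally, $\Delta_p(u_n,Ax_{n+1})\le\Delta_p(t_n,Ax_{n+1})\to0$, so $u_n\to A\bar x$.

The two estimates of Lemma 3.6 and the continuity of $\Delta_p$ now imply $y_n^i\to\bar x$ and $v_n^j\to A\bar x$. Divide (3.13) by $\lambda_n^i\ge\lambda_-$ and let $n\to\infty$. By (A1) and (A3), $f_i(\bar x,v)\ge0$ for all $v\in C_i$. The corresponding inequality in $E_2$ gives $g_j(A\bar x,w)\ge0$ for all $w\in Q_j$. Thus $\bar x\in\mathtt{ME}$. □

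For descent methods, the nested sets are sublevel sets.

**Theorem 3.9.** *Let $F\colon\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous, quasiconvex and $\rho$-weakly convex. Let $\{x_n\}$ be generated by Algorithm 3.4, and put $S=\{x:F(x)\le\inf_nF(x_n)\}$. Assume that $S\ne\emptyset$, as is the case when $F$ has a minimizer. Then*

$$\sum_{n=0}^\infty|x_{n+1}-x_n|\le\sum_{n=0}^\infty\sigma_n\le\Theta'\big(\sigma_0+\operatorname{dist}(x_0,S)\big),$$

*where $\Theta'$ depends only on $d$ and $(4c_2+\rho)/c_1$. The limit $\bar x$ satisfies $0\in\partial F(\bar x)$. If $F$ is convex, then $\bar x$ is a minimizer and $F(x_n)-\min F=o(1/n)$.*

*Proof.* The sets $S_n=\{x:F(x)\le F(x_n)\}$ are closed, convex and decreasing, and they contain $S$. Put $M=\max\{1,(4c_2+\rho)/c_1\}$. Call an index $n\ge1$ *long* if $\sigma_n>\sigma_{n-1}/2$.

Let $n$ be long, and let $z$ be the point of $S_{n+1}$ nearest to $x_n$. Then $|z-x_n|\le\sigma_n$ and $|w_n|\le2c_2\sigma_n$. By (H1) and (2.3),

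$$c_1\sigma_n^2\le F(x_n)-F(z)\le\Big(2c_2+\frac\rho2\Big)\sigma_n|z-x_n|.$$

Since $\sigma_n>0$, we obtain

$$2\sigma_n\le M\operatorname{dist}(x_n,S_{n+1}).\tag{3.17}$$

Fix $N\ge1$. Let $n_1<\cdots<n_m$ be the long indices less than $N$, allowing $m=0$, and put $n_{m+1}=N$. At every index $n\ge1$ that is not long we have $\sigma_n\le\sigma_{n-1}/2$. Hence $\sum_{n<n_1}\sigma_n\le2\sigma_0$. For the same reason, and by (3.17), for $1\le j\le m$,

$$\begin{aligned}|x_{n_{j+1}}-x_{n_j}|&\le\sum_{n=n_j}^{n_{j+1}-1}\sigma_n\le2\sigma_{n_j}\\&\le M\operatorname{dist}(x_{n_j},S_{n_{j+1}})\le M|x_{n_{j+1}}-x_{n_j}|.\end{aligned}$$

Thus Theorem 3.7 applies to the points $x_{n_j}$ and the sets $S_{n_j}$, with zero errors. Summing the last display gives

$$\sum_{n<N}\sigma_n\le2\sigma_0+M\,\Theta(d,M)\big(2\sigma_0+\operatorname{dist}(x_0,S)\big).$$

Letting $N\to\infty$ proves the estimate and the convergence. Since $w_n\to0$ and $\partial F$ has closed graph, $0\in\partial F(\bar x)$.

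If $F$ is convex, then $\bar x$ is a minimizer, and

$$0\le F(x_{n+1})-F(\bar x)\le c_2\sigma_n|x_{n+1}-\bar x|.$$

The numbers $F(x_n)-F(\bar x)$ are therefore summable. They are also nonincreasing, so they are $o(1/n)$. □

The error terms in Theorem 3.7 allow us to pass to continuous time.

**Theorem 3.10.** *Let $E$ be a $d$-dimensional normed space, and let $F\colon E\to\mathbb R$ be convex and have a minimizer. Let $x\colon[0,\infty)\to E$ be locally absolutely continuous, and let $M\ge1$. Assume that, for almost every $t$ with $x'(t)\ne0$, there is a nonzero $\xi(t)\in\partial F(x(t))$ such that*

$$\langle x'(t),\xi(t)\rangle\le-M^{-1}\|x'(t)\|\,\|\xi(t)\|.\tag{3.18}$$

*Then*

$$\int_0^\infty\|x'(t)\|\,dt\le\Theta(d,2M)\operatorname{dist}(x(0),\operatorname{argmin}F).$$

*In particular, this holds with $M=1$ for steepest descent curves, that is, for solutions of $0\in\partial(\frac12\|\cdot\|^2)(x')+\partial F(x)$.*

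*Proof.* The function $F\circ x$ is locally absolutely continuous. Wherever it and $x$ are both differentiable, the subgradient inequality gives $(F\circ x)'=\langle x',\xi\rangle$ for every $\xi\in\partial F(x)$. Hence $F\circ x$ is nonincreasing, and the sets $K_t=\{z:F(z)\le F(x(t))\}$ decrease.

Fix $T,\varepsilon>0$. Let $G$ be the set of $t\in(0,T)$ at which $x'(t)$ exists, is nonzero and satisfies (3.18). For $t\in G$, all sufficiently small $h>0$ and all $z\in K_t$,

$$\langle x(t-h)-z,\xi(t)\rangle\ge\langle x(t-h)-x(t),\xi(t)\rangle\ge\frac{\|\xi(t)\|}{2M}\|x(t)-x(t-h)\|.$$

Therefore $\|x(t)-x(t-h)\|\le2M\operatorname{dist}(x(t-h),K_t)$.

These intervals $[t-h,t]$ form a Vitali cover of $G$, and $x'=0$ almost everywhere on $[0,T]\setminus G$. So we can choose finitely many disjoint such intervals in $[0,T]$, each shorter than $\varepsilon$, with $\int\|x'\|<\varepsilon$ over the rest of $[0,T]$. Complete them to a partition of mesh less than $\varepsilon$.

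Apply Theorem 3.7 with constant $2M$ to the values of $x$ at the partition points. On the added intervals take $e_n$ equal to the chord length, and on the others take $e_n=0$. The inscribed polygon then has length at most

$$\Theta(d,2M)\big(\operatorname{dist}(x(0),\operatorname{argmin}F)+\varepsilon\big).$$

Let $\varepsilon\to0$ and then $T\to\infty$. □

## 4. Illustrations

We first apply Theorem 3.9 to standard algorithms. We then examine the hypotheses of Theorem 3.7.

### 4.1. Finite dimensional case

**Example 4.1** (Block coordinate and variable metric methods)**.** Divide $x\in\mathbb R^d$ into blocks $x^1,\dots,x^m$, and let

$$F(x)=\varphi(x)+\sum_{i=1}^m\psi_i(x^i).$$

Assume that $\varphi$ is convex with $L$-Lipschitz gradient, that each $\psi_i$ is proper, lower semicontinuous and convex, and that $F$ has a minimizer. Start from $x_0\in\operatorname{dom}F$.

At iteration $n$, select a set $I_n$ of blocks, in such a way that every block is selected at least once in any $T$ consecutive iterations. Let $L_n$ be a Lipschitz constant, with respect to the selected blocks, of the corresponding partial gradient of $\varphi$. For fixed $\epsilon,\mu>0$, choose any symmetric matrix $G_n$ with spectrum in $[\epsilon+L_n/2,\mu]$. Keeping the other blocks unchanged, let $x_{n+1}$ minimize

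$$\langle\nabla\varphi(x_n),x-x_n\rangle+\sum_i\psi_i(x^i)+\frac12\langle G_n(x-x_n),x-x_n\rangle.$$

The optimality condition is

$$-\nabla_i\varphi(x_n)-\big(G_n(x_{n+1}-x_n)\big)^i\in\partial\psi_i(x_{n+1}^i),\qquad i\in I_n.\tag{4.1}$$

Together with the descent lemma for $\varphi$, it gives $F(x_{n+1})+\epsilon|x_{n+1}-x_n|^2\le F(x_n)$.

Put $X_k=x_{kT}$ and $\sigma_k=\sum_{n=kT}^{(k+1)T-1}|x_{n+1}-x_n|$. By the Cauchy–Schwarz inequality, $\{X_k\}$ satisfies (H1) with $c_1=\epsilon/T$. For each block $i$, take (4.1) at its last update among these $T$ iterations, and add $\nabla_i\varphi(X_{k+1})$. This produces an element of $\partial F(X_{k+1})$ in which every block has norm at most $(L+\mu)\sigma_k$. So (H2) holds with $c_2=\sqrt m(L+\mu)$.

By Theorem 3.9, *the whole sequence $\{x_n\}$ has finite length and converges to a minimizer of $F$.* This includes cyclic block proximal gradient descent, with the order allowed to change between cycles. For $m=1$ it includes the variable metric forward–backward method, with no relation required between successive metrics.

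**Example 4.2** (Steepest descent in any norm)**.** Let $\|\cdot\|$ be any norm on $\mathbb R^d$. Suppose that $F=\varphi+\psi$ has a minimizer, where $\psi$ is proper, lower semicontinuous and convex, and $\varphi$ is convex with $\|\nabla\varphi(x)-\nabla\varphi(y)\|_*\le L\|x-y\|$. Fix $\mu>L/2$ and $x_0\in\operatorname{dom}F$, and choose

$$x_{n+1}\in\operatorname*{argmin}_x\Big\{\langle\nabla\varphi(x_n),x-x_n\rangle+\psi(x)+\frac\mu2\|x-x_n\|^2\Big\}.$$

There is $\xi_n\in\partial(\frac12\|\cdot\|^2)(x_{n+1}-x_n)$ with $-\nabla\varphi(x_n)-\mu\xi_n\in\partial\psi(x_{n+1})$. Consequently,

$$F(x_{n+1})+(\mu-L/2)\|x_{n+1}-x_n\|^2\le F(x_n).$$

Moreover, $\nabla\varphi(x_{n+1})-\nabla\varphi(x_n)-\mu\xi_n$ belongs to $\partial F(x_{n+1})$ and has dual norm at most $(L+\mu)\|x_{n+1}-x_n\|$.

By equivalence of norms, Theorem 3.9 applies. The iterates have finite length and converge to a minimizer, however ties are broken. For $\psi=0$, the $\ell_1$ norm gives greedy coordinate descent, the $\ell_\infty$ norm gives scaled sign descent, and the operator norm on matrices gives spectral descent.

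**Example 4.3** (Dependence on $M$)**.** In the Euclidean plane, let $N\ge2$, $h=\pi/(2N)$ and $b=\cos h+(M-1)\sin h$. For $0\le n\le N$, put

$$K_n=\{t(\cos\phi,\sin\phi):t\ge0,\ nh\le\phi\le\pi/2\},\qquad x_n=b^n(\cos nh,\sin nh).$$

For $n>N$, put $K_n=\{0\}$ and $x_n=0$. If $n<N$, then $\operatorname{dist}(x_n,K_{n+1})=b^n\sin h$ and $|x_{n+1}-x_n|\le Mb^n\sin h$. Thus (3.1) holds with zero errors.

Here $|x_0|=1$, while $|x_N|\to e^{\pi(M-1)/2}$ as $N\to\infty$. So Fejér monotonicity and self-contractedness can fail for every $M>1$, and

$$\Theta(2,M)\ge e^{\pi(M-1)/2}.$$

For comparison, our proof bounds $\log\Theta(d,M)$ by a polynomial in $M$ for each fixed $d$.

Furthermore, $M$ cannot be replaced by any sequence $M_n\to\infty$. Consider the points $y_k=((-1)^k,2^{-k})$ and the half-planes $\mathbb R\times(-\infty,2^{-k}]$. Repeat the $k$-th point and half-plane until $M_n\ge3\cdot2^{k+1}$, and then pass to the next pair. The resulting sequence satisfies (3.1) with $M_n$ in place of $M$ and zero errors. It is bounded and does not converge.

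**Example 4.4** (Bregman projections of infinite length)**.** Without a condition such as (3.2), property (1.1) can fail for Bregman projections onto nested sets, even in the plane. Give $\mathbb R^2$ the $\ell_p$ norm with $p>2$, which is $p$-uniformly convex and uniformly smooth. Put

$$a_n=\frac1{n+1},\quad\tau_n=2^pa_n^{p/2},\quad s_n=1+\sum_{k<n}\tau_k,\quad x_n=\big(s_n,(-1)^na_n\big).$$

The sequence converges because $p/2>1$. It has infinite length because $\sum_n a_n=\infty$.

We have $s_{n+1}^{p-1}-s_n^{p-1}\ge\tau_n$ and $a_{n+1}\ge a_n/2$. Hence, for $m\ge n+2$,

$$\langle x_m-x_{n+1},J_px_{n+1}-J_px_n\rangle\ge\tau_n\tau_{n+1}-4a_n^{p-1}a_{n+1}\ge0.$$

Let $K_n$ be the closed convex hull of $\{x_m:m\ge n\}$. These sets are compact and nested, and Lemma 2.1(i) gives $x_{n+1}=\Pi_{K_{n+1}}x_n$. Thus (1.1) does not follow from nestedness and the geometric assumptions of [15] alone.

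### 4.2. Infinite dimensional case

**Example 4.5.** Let $\{b_k\}_{k\ge1}$ be an orthonormal basis of $\ell_2$, and put

$$x_n=\sum_{k\le n}\frac{b_k}k,\qquad K_n=x_n+\overline{\operatorname{span}}\{b_k:k>n\}.$$

The sets are nested and contain $\sum_kb_k/k$, and $x_{n+1}$ is the exact projection of $x_n$ onto $K_{n+1}$. The total length is $\sum_k1/k=\infty$. So Theorem 3.7 fails in $\ell_2$, even for $M=1$.

Theorem 3.9 also fails there. The proximal point method with constant step size satisfies (H1) and (H2), but by Güler's example [12] it need not converge in norm.

## 5. Conclusions

In finite dimensions, projections onto nested convex sets with a common point have finite length as soon as they are nearest up to a fixed factor. Under (A1)–(A5) and solvability, this gives finite length for the parallel extragradient method of [15] when the first space is finite dimensional and satisfies (3.2). It also allows the final projection of that method to be computed with any fixed relative accuracy.

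The same principle shows that sufficient decrease and a relative error bound force convergence for every lower semicontinuous convex function on $\mathbb R^d$ that has a minimizer. The constants obtained here are very large, and we have not determined their optimal dependence on the dimension.
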